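# AN ADMISSIBLE POSITIVE-PART JAMES–STEIN ESTIMATOR FOR THE UNIFORM DISTRIBUTION ON A BALL WITH POWER LOSS

Claude

*Autonomous unpublished manuscript*

Let $X$ be uniformly distributed on a $p$-dimensional ball, $p\ge3$, with unknown center $\theta$ and known radius $S$. The positive-part James–Stein estimator $(1-S^2/\|X\|^2)_+X$ is shown to be admissible under the loss $\|\delta-\theta\|^q$ for every $q>0$. It is minimax if and only if $p\ge q+4$. For $p\ge4$, any other positive constant in place of $S^2$ gives an inadmissible estimator. When the density on the ball is proportional to $(S^2-\|x-\theta\|^2)^{\nu-1}$, $\nu>0$, the same estimator is admissible if and only if $\nu\le2$, and minimax if and only if $q+2\nu\le p-2$.

*AMS subject classifications.* Primary 62C15; secondary 62C20, 62H12.

*Key words and phrases.* Admissibility, minimax estimation, positive-part estimator, concave loss, spherical symmetry.

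**1. Introduction.** Brandwein and Strawderman [4] found estimators which are better than $X$ when $X$ is spherically symmetric about $\theta$, $p\ge4$, and the loss is a nondecreasing concave function of $\|\delta-\theta\|^2$. Among them are the positive-part estimators

$$\delta_a^+(X)=(1-a/\|X\|^2)_+X .$$

One of their two examples is the uniform distribution on a ball, with loss $\|\delta-\theta\|^q$. We ask whether these estimators can be improved in turn.

The normal case suggests that they always can. There, under quadratic loss, $\delta_a^+$ is not smooth enough to be generalized Bayes, so it is inadmissible by the results of Brown [6]. Shao and Strawderman [16] constructed explicit improvements.

For the uniform distribution on a ball of radius $S$ the answer is different. If $p\ge4$ and $q>0$, exactly one of the estimators $\delta_a^+$, $a>0$, is admissible, namely the one with $a=S^2$. This constant depends on neither $p$ nor $q$. It lies in the range given in [4] for all $0<q\le2$ when $p\ge8$. Thus the class in [4] contains a positive-part estimator which cannot be improved under any one of these losses.

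Later work on concave loss, including Bock [2], Brandwein and Strawderman [5], Kubokawa, Marchand and Strawderman [12], and Hobbad, Marchand and Ouassou [9], gives further sufficient conditions for improving on $X$. Admissible minimax estimators for nonnormal spherical distributions were found by Maruyama [14] and by Maruyama and Takemura [15]. Those results concern quadratic loss and locally integrable priors, and the prior needed here is not integrable at the origin. In the normal case, Takada [17] represented the positive-part estimator as a posterior mode. We know of no earlier location family in three or more dimensions for which $\delta_a^+$ has been shown to be admissible under a power loss, including quadratic loss.

Section 2 settles the admissibility of the estimator with $a=S^2$ for a family of densities on the ball, and Section 3 settles its minimaxity. Section 4 treats the other constants for the uniform distribution. Section 5 gives examples, including an attained lower bound for an integrated risk and proper Bayes minimax estimators in closed form. Section 6 considers several jointly uniform observations. All the results concern power losses; nothing is claimed for an arbitrary concave loss.

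**2. Admissible estimators with respect to powers of distance.** By a change of scale we take $S=1$. Throughout, $p\ge3$ and $Z=X-\theta$ has the Pearson type II density

$$g_\nu(z)=c_\nu(1-\|z\|^2)^{\nu-1},\qquad \|z\|<1,\quad \nu>0. \tag{2.1}$$

The uniform distribution is the case $\nu=1$. The risk is

$$\mathcal R(\delta,\theta)=E_\theta\|\delta(X)-\theta\|^q,\qquad q>0. \tag{2.2}$$

Write $r=\|x\|$, $\rho=\|\theta\|$ and $R=\|Z\|$, so that $R^2$ has the beta$(p/2,\nu)$ distribution. Let $\omega$ be the area of the unit sphere, $U$ a uniform point on it, and $e$ a fixed unit vector. Then $u=U\cdot e$ has a bounded density, proportional to $(1-u^2)^{(p-3)/2}$. The derivative of $\|z\|^q$ in the direction $e$ is

$$D(z)=q\|z\|^{q-2}z\cdot e .$$

The letter $C$ denotes positive constants which may change from line to line.

The estimator $X$ is minimax. Indeed, $\|z\|^q$ is subharmonic, so $E\|Z+d\|^q\ge ER^q$ for every $d$. The uniform prior on a ball of radius $n$ therefore has Bayes risk at least $(1-1/n)^pER^q$.

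For this model, Theorem 2.1 of [4] gives the following. We use it only in Section 5.

**THEOREM A.** *Let $p\ge4$ and $0<q\le2$. Suppose that $0\le h\le1$, that $h(t)$ is nondecreasing, and that $h(t)/t$ is nonincreasing. Then $(1-ah(\|X\|^2)/\|X\|^2)X$ is minimax for*

$$0\le a\le\frac{2(p-2)(p+q-4)}{p(p+q+2\nu-4)} .$$

We embed $\delta_1^+$ in a family of estimators. For $b\ge0$ and $x\ne0$, let

$$d_b(x)=\lambda x,\qquad \lambda=\frac{r^2-1-b+\sqrt{(r^2-1-b)^2+4br^2}}{2r^2}. \tag{2.3}$$

Then $d_0=\delta_1^+$. Put $\mathcal X=\{x\neq0\}$ if $b>0$, and $\mathcal X=\{r>1\}$ if $b=0$. On $\mathcal X$ we have $0<\lambda<1$. Since $r^2\lambda^2-(r^2-1-b)\lambda-b=0$, expanding the squares gives

$$\|d_b(x)-\theta\|^2+\lambda(1-\|x-\theta\|^2)=(1-\lambda)(\rho^2+b)\quad\text{for all }\theta. \tag{2.4}$$

Taking $\theta=d_b(x)$ shows that $\|d_b(x)-x\|<1$ on $\mathcal X$.

We will use the prior density

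$$\pi_b(\theta)=(\rho^2+b)^{-(p+q+2\nu-2)/2}.$$

The idea is to cut the support of the posterior into spheres of Apollonius and to show that $d_b(x)$ is the best action on each sphere separately.

**LEMMA 2.1.** *Let $d\ne0$, $b\ge0$ and $T(\theta)=\|\theta-d\|^2/(\rho^2+b)$. There are probability measures $Q_t$ on the sets $\Sigma_t=\{T=t\}$, $0<t<1$, such that for measurable $F\ge0$*

$$\int_{T<1}F(\theta)(\rho^2+b)^{-p/2}\,d\theta=\frac\omega2\int_0^1\frac{t^{p/2-1}}{1-t}\int F\,dQ_t\,dt. \tag{2.5}$$

*Moreover, for every $d'\in\mathbb R^p$,*

$$\int\left(\frac{\|d'-\theta\|}{\|d-\theta\|}\right)^{2-p}dQ_t\le1,\qquad\text{and}\qquad \int\frac{d-\theta}{\|d-\theta\|^2}\,dQ_t=0. \tag{2.6}$$

PROOF. The set $\Sigma_t$ is a sphere with center $d/(1-t)$, and $d$ lies strictly inside it. Denote its radius by $a_t$ and its area measure by $dA$. Newton's theorem ([13], Theorem 9.7) states that

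$$\int_{\Sigma_t}\|d'-\theta\|^{2-p}dA=\omega a_t^{p-1}\max\{a_t,\|d'-d/(1-t)\|\}^{2-p}.$$

Hence $dQ_t=\|d-\theta\|^{2-p}dA/(\omega a_t)$ is a probability measure satisfying the inequality in (2.6). Differentiation at $d'=d$ gives the equality in (2.6).

On $\Sigma_t$ we have

$$\|\nabla T\|=\frac{2(1-t)a_t}{\rho^2+b},\qquad(\rho^2+b)^{1-p/2}=t^{p/2-1}\|d-\theta\|^{2-p}.$$

The coarea formula now gives (2.5). ∎

For $x\in\mathcal X$ define the measure

$$M_x(d\theta)=\|d_b(x)-\theta\|^q g_\nu(x-\theta)\pi_b(\theta)\,d\theta .$$

Also let

$$\chi(v)=v-1+\frac q{p-2}\left(v^{-(p-2)/q}-1\right).$$

This function is strictly convex, $\chi(1)=\chi'(1)=0$, and $\chi''\ge1$ on $(0,1]$. Thus $\chi(v)>0$ for $v\ne1$, and $\chi(v)\ge\frac12(1-v)_+^2$.

**LEMMA 2.2.** *For $x\in\mathcal X$ the measure $M_x$ is finite. If $d'\in\mathbb R^p$ and $v=\|d'-\theta\|^q/\|d_b(x)-\theta\|^q$, then*

$$\int(v-1)\,dM_x\ge\int\chi(v)\,dM_x. \tag{2.7}$$

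*In particular, $d_b(x)$ is the unique minimizer of the posterior risk under $\pi_b$.*

PROOF. Take $d=d_b(x)$ in Lemma 2.1. By (2.4),

$$1-\|x-\theta\|^2=(1-\lambda-T)(\rho^2+b)/\lambda .$$

Therefore $M_x$ is carried by $\{T<1-\lambda\}$, where its density is

$$c_\nu\lambda^{1-\nu}\,T^{q/2}(1-\lambda-T)^{\nu-1}(\rho^2+b)^{-p/2}. \tag{2.8}$$

By (2.5), $M_x$ is a mixture of the $Q_t$ with finite total mass. So (2.6) gives $\int(v^{-(p-2)/q}-1)\,dM_x\le0$, which is (2.7). If $d'\ne d$, then $v\ne1$ off a hyperplane, and the right side of (2.7) is positive. ∎

The lemma makes no use of convexity of the loss, so it applies when $q<1$. To deduce admissibility we adapt the method of Blyth [1], with squared weights as in Brown and Hwang [8].

**THEOREM 2.1.** *Let $p\ge3$ and $q>0$. Under (2.1) and (2.2),*

(i) *$d_b$ is admissible for all $b>0$ and $\nu>0$;*

(ii) *$\delta_1^+$ is admissible for $0<\nu\le2$.*

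PROOF. Suppose that $\mathcal R(\delta,\theta)\le\mathcal R(d_b,\theta)$ for all $\theta$. If $b=0$, then $\mathcal R(d_0,0)=0$, which forces $\delta=0$ almost everywhere on the unit ball. So in both cases $\delta=d_b$ almost everywhere off $\mathcal X$.

Put $dM=M_x(d\theta)\,dx$ on $\mathcal X\times\mathbb R^p$, and define $v$ as in Lemma 2.2 with $d'=\delta(x)$. Let $\phi(\theta)$ and $\psi(x)$ satisfy $0\le\psi\le\phi$ almost everywhere with respect to $M$, and suppose $\int\phi^2dM<\infty$. Integrating the risk inequality against $\phi^2\pi_b$ gives $\int\phi^2(v-1)\,dM\le0$. Hence, by (2.7),

$$\int\psi^2\chi(v)\,dM\le\int\psi^2(v-1)\,dM\le\int(\phi^2-\psi^2)(1-v)_+\,dM<\infty .$$

Since $\phi^2-\psi^2=2\psi(\phi-\psi)+(\phi-\psi)^2$, the last integrand is at most

$$\tfrac14\psi^2(1-v)_+^2+5(\phi-\psi)^2\le\tfrac12\psi^2\chi(v)+5(\phi-\psi)^2 .$$

It follows that

$$\int\psi^2\chi(v)\,dM\le10\int(\phi-\psi)^2dM. \tag{2.9}$$

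We will find $\phi_n,\psi_n$ such that $\psi_n\to1$ on $\mathcal X$ and the right side tends to zero. Fatou's lemma then gives $\chi(v)=0$ almost everywhere with respect to $M$. Thus $\delta=d_b$ almost everywhere, and the two risks are equal.

Note that $r-1\le\rho\le r+1$ on the support of $M$, and that the loss of $d_b$ is at most $2^q$ there.

For (i), take $\phi_n=\exp(-\rho/n)$ and $\psi_n=\exp(-(r+1)/n)$. Then $0\le\phi_n-\psi_n\le2\phi_n/n$, and

$$\int\phi_n^2\,dM\le C+C\int_1^\infty\exp(-2\rho/n)\rho^{1-q-2\nu}d\rho=o(n^2).$$

This proves (i).

For (ii), take $\phi_n=\{\rho\exp(-\rho)\}^{1/n}$ and $\psi_n=\{(r-1)\exp(-r-1)\}^{1/n}$. Then

$$0\le\phi_n-\psi_n\le\phi_n\Lambda/n,\qquad\text{where }\Lambda=2+\log\frac\rho{r-1}\ge2 .$$

We claim that

$$E_\theta\big[\|\delta_1^+(X)-\theta\|^q\Lambda^2;\ \|X\|>1\big]\le C\min(1,\rho^{q+\nu}). \tag{2.10}$$

For $\rho\ge3$ this holds because $r-1\ge\rho/3$. For $0<\rho\le3$, put $V=(r^2-1)/\rho$. Given $R$, the variable $V$ is a translate of $2Ru$, so its density is at most $C/R$. On $\{r>1\}$ we have

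$$0<V\le5,\qquad \rho/(r-1)\le5/V,\qquad R>1-\rho .$$

The loss is at most $\rho^q$ by (2.4). The left side of (2.10) is therefore at most

$$C\rho^q\,E[R^{-1};R>1-\rho]\int_0^5\{2+\log(5/t)\}^2dt\le C\rho^{q+\nu},$$

as claimed.

Since $\phi_n^2\le\min\{\rho^{2/n},\exp(-\rho/n)\}$, (2.10) yields

$$\int\phi_n^2\Lambda^2dM\le C\int_0^1\rho^{2/n+1-\nu}d\rho+C\int_1^\infty\exp(-\rho/n)\rho^{1-q-2\nu}d\rho .$$

The first integral is at most $n/2$ because $\nu\le2$, and the second is $o(n^2)$. So the right side of (2.9) tends to zero. ∎

The proof also applies to randomized competitors, on integrating over the randomization. We next show that the restriction $\nu\le2$ is necessary.

**THEOREM 2.2.** *If $p\ge3$, $q>0$ and $\nu>2$, then $\delta_1^+$ is inadmissible under (2.1) and (2.2).*

PROOF. For $1\le k\le2$ and $0<\varepsilon<1$, let $\delta^{(k)}$ equal $k\delta_1^+$ on $\{r<1+\varepsilon\}$ and $\delta_1^+$ elsewhere. For $0<\rho\le1$, rotation invariance and the substitution $r=1+\rho y$ give

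$$\frac\partial{\partial k}\mathcal R(\delta^{(k)},\theta)=\omega c_\nu\rho^{q+\nu}\int_0^{\varepsilon/\rho}yK(y,\rho,k)\,dy, \tag{2.11}$$

where

$$K(y,\rho,k)=r^{p-2}(r+1)\,E\Big[D\big(ky(1+1/r)e-U\big)\{2ru-y(r+1)-\rho\}_+^{\nu-1}\Big].$$

Since $p\ge3$, we have $\sup_tE\|te-U\|^{-1}<\infty$. Hence $D(te-U)$ is uniformly integrable for bounded $t$. This justifies the differentiation and shows that $K$ is jointly continuous, including at $\rho=0$. Also $K=0$ for $y\ge1$. Put

$$K_0(y)=K(y,0,1)=2^\nu E[D(2ye-U)(u-y)_+^{\nu-1}],$$

and note that $K_0(0)<0$.

In polar coordinates with $\rho=1/y$,

$$I(Y):=\int_0^Yy^{\nu-1}K_0(y)\,dy=\frac{2^\nu}\omega\int_{\rho>1/Y}D(2e-\theta)(\theta\cdot e-1)_+^{\nu-1}\pi_0(\theta)\,d\theta .$$

Apply Lemma 2.1 with $d=2e$ and $b=0$, for which $\theta\cdot e-1=(1-T)\rho^2/4$. It expresses $I(Y)$ as a positive mixture of the integrals

$$\int_{\rho>1/Y}\frac{2-\theta\cdot e}{\|2e-\theta\|^2}\,dQ_t .$$

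Without the restriction $\rho>1/Y$, each integral is zero by (2.6). On $\Sigma_t$ the coordinate $\theta\cdot e$ increases with $\rho$, so the integrand changes sign once, from positive to negative. Hence $I(Y)\le0$. Near zero, $I(Y)$ is negative and of order $Y^\nu$. Integration by parts now gives, for every $Y>0$,

$$\int_0^YyK_0(y)\,dy=Y^{2-\nu}I(Y)+(\nu-2)\int_0^Yy^{1-\nu}I(y)\,dy<0 .$$

By continuity and compactness, there are $y_0,\rho_0\in(0,1)$ and $k_0\in(1,2)$ with the following property. For $\rho\le\rho_0$ and $1\le k\le k_0$, we have $K<0$ on $[0,y_0]$ and $\int_0^YyK\,dy<0$ for $y_0\le Y\le1$. Thus (2.11) is negative for $0<\rho\le\rho_0$ and $1\le k\le k_0$, whatever $\varepsilon$ may be.

Finally, choose $\varepsilon$ so that $k_0(r-1/r)<\rho_0^2/4$ for $1<r<1+\varepsilon$. For such $r$, the conditions $\rho\ge\rho_0$ and $\|x-\theta\|<1$ imply $\theta\cdot x/r>\rho_0^2/4$. The change from $\delta_1^+$ to $\delta^{(k_0)}$ then reduces the loss pointwise. At $\theta=0$ both risks vanish. So $\delta^{(k_0)}$ is better than $\delta_1^+$. ∎

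**3. Minimaxity of the positive-part estimator.** The proof of Theorem A bounds the loss by a tangent line. To obtain an exact condition we use a stochastic ordering instead. The device of showing that a probability decreases in $\|\theta\|$ to its limit at infinity comes from the work of Hwang and Casella [10] and Hwang and Chen [11] on confidence sets.

**LEMMA 3.1.** *Let $0<m\le p-2$, let $Z$ have density $g_{m/2}$, and put*

$$\eta=1-\|Z\|^2,\qquad N=\frac{\eta\,\|\theta+Z\|^2}{\rho^2+\eta}.$$

*Then $P(N>y)\ge P(\eta>y)$ for all $\theta\ne0$ and $0<y<1$.*

PROOF. Let $\theta=\rho e$, $F(\rho)=P(N>y)$ and $c=1-y$. Since $N\to\eta$ as $\rho\to\infty$, it suffices to show that $F$ is nonincreasing.

The pair $(\eta,Z\cdot e)$ has density proportional to $\eta^{m/2-1}(1-\eta-z^2)_+^{(p-3)/2}$. When $p=3$, the last factor is read as an indicator. The event $N>y$ is

$$Z\cdot e>w,\qquad w=\frac1{2\rho}\left(\frac{y\rho^2}\eta-\rho^2+\eta-c\right).$$

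The derivative $\partial w/\partial\rho=w/\rho+(c-\eta)/\rho^2$ is bounded where $|w|\le1$, locally uniformly in $\rho>0$. By Fubini's theorem $F$ is locally absolutely continuous, and almost everywhere

$$-F'(\rho)=C\int_0^1\eta^{m/2-1}(1-\eta-w^2)_+^{(p-3)/2}\,\frac{\partial w}{\partial\rho}\,d\eta .$$

The range of integration can be extended to $(0,\infty)$.

Put $\kappa=y\rho^2$, substitute $\eta=\kappa/\sigma^2$, and define

$$\zeta(\sigma)=\sigma+\frac{c-\rho^2}\sigma-\frac\kappa{\sigma^3}.$$

Direct expansion gives

$$2\rho^2\frac{\partial w}{\partial\rho}=\sigma\zeta,\qquad4\rho^2(1-\eta-w^2)=\sigma^2(4c-\zeta^2).$$

Thus $-F'(\rho)$ is a positive multiple of

$$\int_0^\infty\sigma^{p-3-m}\,\zeta(\sigma)\{4c-\zeta(\sigma)^2\}_+^{(p-3)/2}d\sigma. \tag{3.1}$$

The rational function $\zeta$ runs from $-\infty$ to $\infty$ and satisfies

$$\sigma\zeta'=2\sigma+2\kappa\sigma^{-3}-\zeta. \tag{3.2}$$

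It therefore has one positive zero and is strictly increasing up to that zero.

For $t>0$, let $\sigma_-$ be the unique solution of $\zeta=-t$, and let $\sigma_+$ be the largest solution of $\zeta=t$. Then $\sigma_+>\sigma_-$, and $\zeta'(\sigma_+)>0$ for all but finitely many $t$. Subtracting the values of $\sigma\zeta(\sigma)$ at these two points gives

$$t(\sigma_++\sigma_-)=\sigma_+^2-\sigma_-^2+\kappa(\sigma_-^{-2}-\sigma_+^{-2}),$$

so $t\ge\sigma_+-\sigma_-$. By (3.2),

$$\sigma_+\zeta'(\sigma_+)-\sigma_-\zeta'(\sigma_-)=2(\sigma_+-\sigma_--t)+2\kappa(\sigma_+^{-3}-\sigma_-^{-3})<0 .$$

Since $p-2-m\ge0$, it follows that

$$\frac{\sigma_+^{p-2-m}}{\sigma_+\zeta'(\sigma_+)}\ge\frac{\sigma_-^{p-2-m}}{\sigma_-\zeta'(\sigma_-)}.$$

Now change the variable in (3.1) to $t=|\zeta|$ on each interval of monotonicity. The positive contribution of $\sigma_+$ is at least as large as the negative contribution of $\sigma_-$. Any other solution of $\zeta=t$ makes a nonnegative contribution. Hence (3.1) is nonnegative. ∎

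**THEOREM 3.1.** *Let $p\ge3$, $q>0$ and $\nu>0$. Under (2.1) and (2.2), $\delta_1^+$ is minimax if and only if*

$$q+2\nu\le p-2 .$$

*In that case it is better than $X$.*

PROOF. Put $m=q+2\nu$, and suppose that $m\le p-2$. With $\eta$ and $N$ as above,

$$\|\delta_1^+(X)-\theta\|^2\le\frac{\rho^2+\eta}{\|X\|^2}-\eta=\eta\,(N^{-1}-1).$$

For $\|X\|>1$ this is an equality by (2.4). For $\|X\|\le1$ the left side is $\rho^2$, and the inequality is immediate. In particular $N\le1$.

Let $E^*$ denote expectation when $Z$ has density $g_{m/2}$. Since $\eta^{q/2}g_\nu=(c_\nu/c_{m/2})g_{m/2}$, Lemma 3.1 gives, for $\theta\ne0$,

$$\mathcal R(\delta_1^+,\theta)\le\frac{c_\nu}{c_{m/2}}E^*(N^{-1}-1)^{q/2}\le\frac{c_\nu}{c_{m/2}}E^*(\eta^{-1}-1)^{q/2}=ER^q .$$

At $\theta=0$ the risk is zero. So $\delta_1^+$ is better than $X$ and is minimax.

For the converse we expand the risk at infinity, in the manner of Brown [7]. Let $W(z)=\|z\|^q$, $\gamma(x)=-ax/\|x\|^2$ and $\theta=\rho e$. For large $\rho$, the loss of $\delta_a^+$ is $W(Z+\gamma(\theta+Z))$. For $0<\|z\|\le1$ and $\|h\|\le1$,

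$$|W(z+h)-W(z)-\nabla W(z)\cdot h|\le C\|h\|^2(1+\|z\|^{q-2}).$$

This follows from Taylor's theorem if $q\ge2$ or $\|h\|\le\|z\|/2$, and otherwise from bounding each term separately.

By dominated convergence, $\rho^2$ times the expected remainder tends to

$$\frac{a^2}{2p}E\,\Delta W(Z)=\frac{a^2q(p+q-2)}{2p}ER^{q-2}=\frac{a^2q(p+m-2)}{2p}ER^q .$$

The expected linear term is $(q/p)ER^q\operatorname{div}\gamma(\theta)+O(\rho^{-3})$, and $\operatorname{div}\gamma(\theta)=-a(p-2)/\rho^2$. Therefore

$$\lim_{\rho\to\infty}\rho^2\{\mathcal R(\delta_a^+,\theta)-ER^q\}=\frac{aq}{2p}ER^q\,\{a(p+m-2)-2(p-2)\}. \tag{3.3}$$

For $a=1$ and $m>p-2$ the limit is positive, so $\delta_1^+$ is not minimax. ∎

**4. Inadmissibility for other shrinkage constants.** We now return to the uniform distribution. The estimator $\delta_a^+$ has a corner at $r=\sqrt a$, and we show that admissibility requires the corner to be at $r=1$.

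**THEOREM 4.1.** *Let $p\ge4$ and $q>0$, and let $X$ be uniform on the unit ball about $\theta$. For $a>0$, the estimator $\delta_a^+$ is admissible under (2.2) if and only if $a=1$.*

PROOF. Theorem 2.1 covers $a=1$. If $a>1$, then $\|\delta_a^+(x)-x\|>1$ for $1<r<a$. Projecting the estimate onto the unit ball about $x$, which contains $\theta$, gives a better estimator.

Suppose then that $0<a<1$ and that $\delta_a^+$ is admissible. Write $s(r)=(r-a/r)_+$, and let $B_r$ be the closed unit ball about $re$. For $\rho>0$, the point $\rho U$ lies in $B_r$ exactly when

$$u\ge u_0(r,\rho)=\frac{r^2+\rho^2-1}{2r\rho}.$$

In particular,

$$\theta\in B_r\ \text{ and }\ \rho^2\ge r^2+1\quad\text{imply}\quad\theta\cdot e\ge r. \tag{4.1}$$

*Step 1. Construction of a prior.* Put

$$A(r)=\begin{cases}[-2,2],&r<2,\\ [s(r),r],&2\le r\le5/2,\\ \{s(r)\},&r>5/2.\end{cases}$$

Consider the estimators $t(r)x/r$ with $t$ measurable and $t(r)\in A(r)$. Let $\Delta_t(\rho)$ be the risk of such an estimator minus that of $\delta_a^+$. By (4.1), $\Delta_t(\rho)\le0$ for $\rho\ge3$. Admissibility therefore implies that no $\Delta_t$ is negative throughout $[0,3]$.

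The $\Delta_t$ are equicontinuous on $[0,3]$, because the estimators are uniformly bounded on bounded sets and translation is continuous in $L^1$. If we alternate between $t_1$ and $t_2$ on successive intervals of length $1/n$, the risk differences converge to $(\Delta_{t_1}+\Delta_{t_2})/2$ pointwise, and hence uniformly. Thus the closure of $\{\Delta_t\}$ in $C[0,3]$ is convex. It is disjoint from the open cone of negative functions.

The separation theorem gives a probability measure $\Pi$ on $[0,3]$ with $\int\Delta_t\,d\Pi\ge0$ for every $t$. Let $\pi$ be the spherically symmetric measure with radial distribution $\Pi$, and put

$$\Psi(r,t)=\int_{B_r}\|te-\theta\|^q\,\pi(d\theta).$$

For $r>0$, $r\ne1$, we have $\pi(\partial B_r)=0$, so $\Psi$ is jointly continuous there. Replacing $s$ by a permitted rational value on an arbitrary measurable set of radii, and then using continuity, we obtain

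$$\Psi(r,s(r))\le\Psi(r,t)\quad\text{for } t\in A(r),\ \ 0<r<5/2,\ \ r\ne1,2. \tag{4.2}$$

*Step 2. We have $\pi\{\rho<\varepsilon\}=O(\varepsilon)$.* Let $t_0=s(1)=1-a$, and let $J\subset(0,1)$ be a compact interval with $t_0$ in its interior.

The expectation $E\|te-\rho U\|^{q-2}$ is bounded for $t\in J$ and $\rho\le3$. This is clear for $q\ge2$. For $q<2$ the function $\|z\|^{q-2}$ is superharmonic, since $p\ge4$, so the expectation is at most $t^{q-2}$. It follows that

$$\Gamma(r,t)=\frac{\partial\Psi}{\partial t}=\int_{B_r}D(te-\theta)\,\pi(d\theta)$$

exists and is Lipschitz in $t\in J$, uniformly in $r$. By (4.2), $\Gamma(r,s(r))=0$ for $r=1\pm\varepsilon$ and small $\varepsilon$. Hence

$$\int(1_{B_{1-\varepsilon}}-1_{B_{1+\varepsilon}})\,D(t_0e-\theta)\,\pi(d\theta)=O(\varepsilon). \tag{4.3}$$

On the symmetric difference of the two balls, $\|t_0e-\theta\|\ge1-a-\varepsilon$, so $D$ is bounded. The part of that set with $\rho\ge t_0/2$ has $\pi$-measure $O(\varepsilon)$, because $u_0$ is uniformly Lipschitz in $r$ there and $u$ has a bounded density.

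For $\rho<t_0/2$ the integrand of (4.3) is nonnegative. For $\rho<\varepsilon$ it is bounded below by a positive constant. This proves the assertion. In particular, $\pi\{0\}=0$ and $\int\rho^{q-1}d\pi<\infty$.

*Step 3. The prior has a gap.* By Step 2 we may differentiate $\Psi(r,t)$ under the integral at $t=0$. For $q\le1$ the required bound is $\big|\|te-\theta\|^q-\rho^q\big|\le|t|\rho^{q-1}$. For $r<\sqrt a$, (4.2) then gives

$$\int\rho^{q-1}E[u;\,u\ge u_0(r,\rho)]\,\Pi(d\rho)=0 .$$

The expectation is always nonnegative, and it is positive when $1-r<\rho<1+r$. Therefore

$$\pi\{1-\sqrt a<\rho<1+\sqrt a\}=0. \tag{4.4}$$

*Step 4. There is mass on the inner side of the gap.* Let $\pi^*$ be the restriction of $\pi$ to $\{\rho\le1-\sqrt a\}$. If $\pi^*=0$, the least point $\rho_1$ of the support of $\Pi$ lies in $[1+\sqrt a,3]$. For $r$ slightly greater than $\rho_1-1$, we have $\pi(B_r)>0$ and $\rho_1^2>r^2+1$. Then (4.1) gives $\Psi(r,r)<\Psi(r,s(r))$, contrary to (4.2). Hence $\pi^*\ne0$.

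*Step 5. The contradiction.* Let $r=\sqrt a+\varepsilon$, so that $\varepsilon\le s=s(r)\le2\varepsilon$. For each $\rho>0$, the difference $E\|se-\rho U\|^q-\rho^q$ is nonnegative by subharmonicity. As $s\to0$ it is asymptotic to $q(p+q-2)\rho^{q-2}s^2/(2p)$. Fatou's lemma gives a constant $c>0$ such that, for small $\varepsilon$,

$$\int(\|se-\theta\|^q-\rho^q)\,\pi^*(d\theta)\ge c\varepsilon^2 .$$

By (4.4), the restriction of $\pi$ to $B_r$ differs from $\pi^*$ only on spheres with

$$1-r\le\rho\le1-\sqrt a\qquad\text{or}\qquad1+\sqrt a\le\rho\le1+r .$$

On these spheres the difference is confined to caps on which $1-|u|\le C\varepsilon$. Its total mass is therefore $O(\varepsilon^{(p-1)/2})$, and the integrand above is $O(\varepsilon)$ there. Consequently

$$\Psi(r,s(r))-\Psi(r,0)\ge c\varepsilon^2-C\varepsilon^{(p+1)/2}.$$

Since $p\ge4$, this is positive for small $\varepsilon$, which contradicts (4.2). ∎

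**5. Examples.**

5.1. *Uniform distribution on a ball of radius $S$.* Let $p\ge3$ and $q>0$. Every estimator $\delta$ satisfies

$$\int E_\theta\big[\|\delta(X)-\theta\|^q;\ \|X\|>S\big]\frac{d\theta}{\|\theta\|^{p+q}}\ \ge\ \frac\omega2\int_0^1t^{q/2-1}\,\frac{1-t^{p/2}}{1-t}\,dt. \tag{5.1}$$

Equality holds if and only if $\delta(x)=(1-S^2/\|x\|^2)x$ for almost all $\|x\|>S$.

To see this, note that the left side is unchanged by rescaling, so we may take $S=1$. Lemma 2.2 identifies the unique minimizer. By (2.5) and (2.8), with $c_1=p/\omega$, the total mass of $M_x$ is

$$\frac p2\int_0^{1/r^2}\frac{t^{(p+q)/2-1}}{1-t}\,dt .$$

Integration over $\|x\|>1$ gives the right side of (5.1), which is finite.

By Theorems 2.1 and 3.1, the estimator $\delta_{S^2}^+$ is both admissible and minimax exactly when $p\ge q+4$. For $p\ge6$ it thus has both properties simultaneously for all $0<q\le2$.

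For the loss $\|\delta-\theta\|$ the exact condition is $p\ge5$, whereas Theorem A reaches $a=S^2$ only for $p\ge8$. For quadratic loss, minimaxity when $p\ge6$ was already known from the range $a\le2(p-2)S^2/(p+2)$ of Brandwein and Strawderman [3]. When $p=q+4$, (3.3) shows that the admissible constant $S^2$ is also the largest minimax constant.

5.2. *Three and four dimensions.* Let $p=3$ or $4$, let $0<q<p-2$, and let $0<\nu\le(p-2-q)/2$. Then $\delta_1^+$ is admissible and minimax. For instance, this holds for $p=4$ and the loss $\|\delta-\theta\|$ when the density is proportional to $(1-\|x-\theta\|^2)^{-1/2}$.

5.3. *Proper Bayes minimax estimators.* Let $\nu=1$ and $b>0$. Then $\pi_b$ is proportional to a multivariate $t$ density with $q$ degrees of freedom. By Lemma 2.2, the estimator $d_b$ of (2.3), which does not depend on $q$, is proper Bayes for each loss (2.2).

The equation for $\lambda$ can be written $r^2=1/(1-\lambda)-b/\lambda$. Thus $\lambda$ increases with $r$. The function

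$$h(r^2)=r^2(1-\lambda)=1-b(1-\lambda)/\lambda$$

therefore lies in $[0,1]$ and is nondecreasing, while $h(r^2)/r^2$ is nonincreasing. Theorem A with $a=1$ shows that $d_b$ is also minimax for every $0<q\le2$ when $p\ge8$.

**6. Multiple observations.** Suppose that $(X_1,\dots,X_n)$ is jointly uniform on the set $\sum\|x_i-\theta\|^2\le1$, with $p\ge3$. These observations are uncorrelated but not independent. The residuals $X_i-\bar X$ are ancillary. Given them, $\bar X$ is uniform on a ball about $\theta$ with squared radius

$$S^2=\frac1n\Big(1-\sum\|X_i-\bar X\|^2\Big).$$

For every $q>0$, the estimator $(1-S^2/\|\bar X\|^2)_+\bar X$ is admissible among all estimators based on the sample. Indeed, a competitor which is at least as good has zero risk at the origin, so it vanishes almost everywhere on $\{\|\bar X\|<S\}$. On the complement, apply (5.1) conditionally on the residuals and average over them. The bound is finite and does not depend on $S$, so the competitor must attain it for almost every value of the residuals. The two estimators then agree almost everywhere.

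Theorem 3.1, applied conditionally, shows that this estimator is also better than $\bar X$ when $p\ge q+4$.
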